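# Preventing Arbitrage with a Single Scoring Rule When Coalitions Have Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasters who are paid separately by a strictly proper scoring rule are commonly thought to be able to collude for a riskless profit. We show that this need not be so when coalitions have bounded size. For every $n$ and every finite outcome space, there is a bounded, strictly proper, discontinuous scoring rule under which no coalition of at most $n$ agents has an arbitrage opportunity.

We then determine how strong the incentives of such a rule can be. For a binary event, payments in $[0,1]$, and sufficiently small $\delta\le n^{-2}$, the largest penalty that can be guaranteed for misreporting by $\delta$ is $2^{-\Theta(\log^2(1/\delta))}$ if $n=2$ and $2^{-\Theta(n\log^3(1/\delta))}$ if $n\ge3$. For any fixed number of outcomes greater than two, a penalty polynomial in $\delta/n$ is achievable.

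## 1 Introduction

Imagine a principal who asks two agents for the probability of snow, and pays each of them from the following table.

| Report | Snow | No snow |
|---|---|---|
| low ($p\le 1/3$) | 0 | 7 |
| middle ($1/3<p\le 2/3$) | 2 | 6 |
| high ($p>2/3$) | 5 | 0 |

Truthful reporting maximizes each agent's expected payment. The possible total payments to the pair are $(0,14)$, $(2,13)$, $(4,12)$, $(5,7)$, $(7,6)$, and $(10,0)$. None of these dominates another, so the pair cannot gain from a joint misreport without taking a risk. Three agents can: reporting low, low, and high earns $(5,14)$, while three middle reports earn $(6,18)$.

Riskless gains of this kind were observed by French (1985) and named *arbitrage* by Chun and Shachter (2011). Two results suggest that an informative scoring rule cannot avoid them. Chun and Shachter prove that strictly proper rules for a binary event admit arbitrage. Freeman, Pennock, Peters, and Waggoner (2020, Theorem 4) prove that an arbitrage-free proper rule offers at most two choices of contingent payments. Attention has therefore turned to *contract functions*, in which an agent's payment may depend on the other reports. Freeman et al. give a strictly proper contract function that is arbitrage free for reports bounded away from 0 and 1. Neyman and Roughgarden (2022) remove that restriction, and describe the task as impossible for scoring rules.

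However, our table offers three choices. The proof of Freeman et al. selects the number of colluding agents after seeing the rule, so it characterizes the rules that resist coalitions of *every* size. The proof of Chun and Shachter needs only two agents, but it assumes a continuously differentiable expected score. Neither settles the question facing a principal who knows the size of her panel: *how informative can a scoring rule be if it only has to resist $n$ agents?*

In Section 3, we show that it can be strictly proper. Strict properness and freedom from arbitrage therefore do not require any agent's payment to depend on anyone else's report. For a binary event, such a rule also pays the more accurate of any two agents strictly more, which strengthens the weak distinguishability property of Freeman et al.

Our main result measures the cost. The *margin* of a rule at $\delta$ is the infimum expected loss from misreporting by at least $\delta$. Let $M_n(\delta)$ be the supremum of this margin over all proper scoring rules for a binary event that pay in $[0,1]$ and are arbitrage free for $n$ agents.

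**Theorem 1.** *There is an absolute constant $\delta_0>0$ such that, for $n\ge2$ and $0<\delta\le\min\{\delta_0,n^{-2}\}$,*
$$
\log\frac1{M_n(\delta)}=
\begin{cases}
\Theta\big(\log^2(1/\delta)\big)&\text{if } n=2,\\
\Theta\big(n\log^3(1/\delta)\big)&\text{if } n\ge3,
\end{cases}
$$
*with absolute implied constants. For each $n$, a single strictly proper rule achieves this order for all such $\delta$.*

Section 3 gives the construction and Section 4 the matching impossibility result. By comparison, the contract function of Neyman and Roughgarden, rescaled to $[0,1]$, achieves a margin of order $\delta^2/n^2$. For binary events, dependence on other agents' reports is thus necessary for polynomial incentives. Section 3.3 shows that it is not necessary when there are three or more outcomes.

We build on two earlier ideas. Schervish (1989) represents proper rules as mixtures of threshold rules. Freeman et al. combine two arbitrage-free mechanisms by giving the second too little weight to overturn the first, and we iterate this device. That discontinuity can defeat domination arguments is known from work on incoherent forecasts (Schervish, Seidenfeld, and Kadane 2009).

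## 2 Preliminaries

Let $X$ be a random variable with $k\ge2$ outcomes. A *scoring rule* pays $s(q,x)$ to an agent who reports the distribution $q$ when $X=x$. Write $s(q;p)$ for the expected payment under belief $p$. The rule is *proper* if $s(p;p)\ge s(q;p)$ for all $p,q$, and *strictly proper* if equality implies $q=p$. Its margin is
$$
\operatorname{mar}_s(\delta)=\inf\{s(p;p)-s(q;p):\|p-q\|_\infty\ge\delta\}.
$$

A *deviation* replaces reports $p_1,\dots,p_n$ by $q_1,\dots,q_n$. The rule is *$n$-arbitrage free* if no deviation makes $\sum_i (s(q_i,x)-s(p_i,x))$ nonnegative for every $x$ and positive for some $x$. This is the definition of Freeman et al., applied to $n$ agents who are each paid by $s$. Unchanged reports cancel, so it also protects against all coalitions of at most $n$ agents in a larger population.

We write $\log$ for the logarithm to base 2. A *signed sum* is a sum of terms with coefficients $\pm1$, with repetitions allowed and counted.

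**Trades.** For a binary event, identify a report with its probability of $X=1$. Write $v=(a,b)$ for the payoff that gains $a$ if $X=1$ and *loses* $b$ if $X=0$, and denote its entries by $a(v)$ and $b(v)$. If both are positive, its *price* is $b/(a+b)$ and its *odds* are $o(v)=b/a$. Call $v$ *aligned* if its entries are both positive, both negative, or both zero.

The *trade* between reports $p<q$ is
$$
(a,b)=\big(s(q,1)-s(p,1),\ s(p,0)-s(q,0)\big).
$$
Properness gives $p(a+b)\le b\le q(a+b)$. Hence $a,b\ge0$, and the price lies in $[p,q]$. The expected losses from reporting one of $p,q$ while believing the other are $qa-(1-q)b$ and $(1-p)b-pa$. It follows that $a,b\ge\operatorname{mar}_s(\delta)$ whenever $q-p\ge\delta$.

**Lemma 2.** *A scoring rule for a binary event is $n$-arbitrage free if and only if every signed sum of at most $n$ trades is aligned.*

*Proof.* These sums are exactly the changes in total payment caused by deviations. A change fails to be aligned exactly when the deviation or its reverse is an arbitrage. $\square$

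## 3 Strictly Proper Arbitrage-Free Scoring Rules

### 3.1 Stacking Bets

A *bet* is a nonzero vector $g\in\mathbb Z^k$, and a report $p$ *takes* it if $\langle g,p\rangle>0$. Let $s_g(p,x)=\max\{g_x,0\}$ if $p$ takes $g$, and $s_g(p,x)=\max\{-g_x,0\}$ otherwise. Taking the bet changes the payment by $g_x$, so $s_g$ is proper. If $\langle g,p\rangle$ and $\langle g,q\rangle$ have opposite signs, an agent with belief $p$ loses $|\langle g,p\rangle|$ by reporting $q$.

Let $B_1,B_2,\dots$ be finite nonempty sets of bets, called *levels*, and put $H_\ell=\sum_{g\in B_\ell}\|g\|_\infty$. Their *stack* is the rule
$$
s=\sum_{\ell\ge1}\omega_\ell\sum_{g\in B_\ell}s_g,
\qquad \omega_0=1,\quad \omega_\ell=\frac{\omega_{\ell-1}}{3nH_\ell}.
$$
Given a deviation, let $f_g$ be the change in the number of agents who take $g$, and let $D_\ell=\sum_{g\in B_\ell}f_g\,g$.

**Lemma 3.** *The stack is proper and pays in $[0,1]$. It is $n$-arbitrage free provided that, for every deviation, the first nonzero $D_\ell$ (if any) loses money under some outcome.*

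*Proof.* For every $\ell\ge0$,
$$
n\sum_{j>\ell}\omega_jH_j=\frac13\sum_{j\ge\ell}\omega_j\le\frac{\omega_\ell}2 .
$$
The case $\ell=0$ bounds the payments, and a sum of proper rules is proper. A deviation changes the total payment by $\sum_\ell\omega_\ell D_\ell$. If the first nonzero $D_\ell$ is negative under outcome $x$, then by integrality it contributes at most $-\omega_\ell$ there. Since $|f_g|\le n$, later levels contribute at most $\omega_\ell/2$. $\square$

**Theorem 4.** *For all $n,k\ge2$, there is a strictly proper, $n$-arbitrage-free scoring rule for $k$ outcomes that pays in $[0,1]$.*

*Proof.* Enumerate the bets that have both a positive and a negative coordinate, and stack them one per level. Every nonzero multiple of such a bet has a negative coordinate, so Lemma 3 applies. If $p\ne q$, the set $\{g:\langle g,p\rangle>0>\langle g,q\rangle\}$ is a nonempty open cone. It contains an integer vector, which is one of our bets and penalizes the misreport. $\square$

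### 3.2 Stronger Incentives for Binary Events

With one bet per level, the weights shrink exponentially in the number of bets. We now place exponentially many bets in each level. For $n\ge3$, we divide the bets into groups that lie on short line segments, so that combinations within a group are aligned. A small perturbation then rules out exact cancellation.

**Lemma 5.** *Let $N\ge3$ be an integer, and let $J_1<\dots<J_r$ be disjoint closed subintervals of $[1/N,1-1/N]$, each of length at least $1/N$. There are pairs $v_1,\dots,v_r$ of positive integers such that*

1. *the price of $v_i$ lies in $J_i$;*
2. *$\sum_i f_iv_i$ is aligned and nonzero whenever $f\in\mathbb Z^r$ and $0<\|f\|_1\le n$;*
3. *all entries are at most $9N^3$ if $n=2$, and at most $(nN)^{O(n\log N)}$ if $n\ge3$.*

*Proof.* Note that $r\le N$. Choose an integer $\beta_i$ with $\beta_i/(3N)$ in the closed middle third of $J_i$, and let $\alpha_i=3N-\beta_i$.

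If $n=2$, take $v_i=\lceil 3Ni/\alpha_i\rceil(\alpha_i,\beta_i)$. Its first entry lies in $[3Ni,3N(i+1))$, and the odds increase with $i$. Thus both entries strictly increase with $i$, and the three properties follow.

Now let $n\ge3$ and $\rho=(3n+2)/(3n+1)$. Assign $i$ to group
$$
\gamma(i)=1+\lfloor\log_\rho(N\beta_i/\alpha_i)\rfloor .
$$
Since $\beta_i/\alpha_i\in[1/N,N]$, we have $1\le\gamma(i)=O(n\log N)$. Within one group, let $(\alpha,\beta)$ be the pair with the smallest odds, and consider
$$
u(z)=\big(\alpha(3nN+z),\ \beta(3nN+2z)\big),\qquad z=0,\dots,N.
$$
The odds of $u(z)$ rise from $\beta/\alpha$ to $\rho\beta/\alpha$, and their natural logarithm moves in steps of at most $1/(3nN)$. So each $i$ in the group has some $u_i=u(z_i)$ with $|\ln o(u_i)-\ln(\beta_i/\alpha_i)|\le1/(3nN)$. All entries are at most $U=12nN^2$.

Let $\|f\|_1\le n$. Summing over the group, put $F=\sum f_i$ and $y=\sum f_iz_i$, so that $|y|\le nN$. The *group sum* is
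$$
\sum f_iu_i=\big(\alpha(3nNF+y),\ \beta(3nNF+2y)\big).
$$
Both entries have the sign of $F$ if $F\neq0$, and the sign of $y$ otherwise. Every group sum is therefore aligned.

Next let $Z=n(3N)^n$. Choose integers $c_1,\dots,c_r\in[1,Z]$ such that $\sum f_ic_i\ne0$ whenever $0<\|f\|_1\le n$. The usual greedy construction of Sidon-type sets does this, since the earlier choices forbid at most $n(2N+1)^{n-1}<Z$ values for $c_i$. With $W=2nU$, define
$$
v_i=ZW^{\gamma(i)}u_i+(c_i,c_i).
$$
Property 3 is immediate. Adding $(c_i,c_i)$ changes the natural logarithm of the odds by at most $1/W$, so the total error in that logarithm is below $1/N$. The price is then within $1/(4N)$ of $\beta_i/(3N)$, which gives property 1.

For property 2, if all group sums vanish, then $\sum f_iv_i$ is a nonzero multiple of $(1,1)$. Otherwise, let $\gamma$ be the highest group with a nonzero sum. It contributes at least $ZW^\gamma$ in absolute value to both entries, with a common sign. Lower groups contribute at most $nUZW^{\gamma-1}=ZW^\gamma/2$, and the perturbations at most $nZ<ZW^\gamma/2$. $\square$

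**Theorem 6.** *For each $n\ge2$, there is a strictly proper, $n$-arbitrage-free rule $s$ for a binary event, paying in $[0,1]$, such that for all $0<\delta\le1/2$,*
$$
\log\frac1{\operatorname{mar}_s(\delta)}=
\begin{cases}
O\big(\log^2(1/\delta)\big)&\text{if } n=2,\\
O\big(n\log^2(1/\delta)\log(n/\delta)\big)&\text{if } n\ge3.
\end{cases}
$$

*Proof.* We build the levels inductively. The prices in levels before $\ell$ cut $[0,1]$ into pieces with lengths between $3^{1-\ell}$ and $(2/3)^{\ell-1}$. A report takes a bet when it exceeds the price, so we assign each price to the piece on its left. Apply Lemma 5, with $N=3^\ell$, to the closed middle thirds of the pieces, and let $B_\ell$ be the resulting bets. This maintains the bounds on the lengths. Let $s$ be the stack.

Consider a deviation, and let $\ell$ be the first level at which some $f_g$ is nonzero. (If there is none, the total payment is unchanged.) Each piece cut by the earlier prices contains the same number of reports before and after the deviation. For $g\in B_\ell$, the number of reports in the piece containing its price is therefore an upper bound on $|f_g|$. Each piece contains one such price, so $\sum_{g\in B_\ell}|f_g|\le n$. By Lemma 5, $D_\ell$ is aligned and nonzero, so it loses money under one outcome. Lemma 3 shows that $s$ is $n$-arbitrage free.

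Now let $|p-q|\ge\delta$, and choose $\ell=O(\log(1/\delta))$ with $(2/3)^\ell<\delta/2$. Some bet $(a,b)$ in the first $\ell$ levels has its price $t$ strictly between $(p+q)/2$ and $q$. An agent with belief $p$ who reports $q$ loses at least $\omega_\ell(a+b)|p-t|\ge\omega_\ell\delta$. Finally,
$$
\log(1/\omega_\ell)=\sum_{j\le\ell}\log(3nH_j),
$$
and the $j$th term is $O(j)$ if $n=2$ and $O(nj(j+\log n))$ otherwise. $\square$

### 3.3 Three or More Outcomes

Bets that are all fair under one full-support distribution can share a level, because no combination of them is an arbitrage. With two outcomes, all such bets have the same price. With three or more, they can distinguish many beliefs.

**Theorem 7.** *For each $k\ge3$ there is a constant $C_k$ with the following property. For every $n\ge2$, some strictly proper, $n$-arbitrage-free rule $s$ for $k$ outcomes pays in $[0,1]$ and has $\operatorname{mar}_s(\delta)\ge(\delta/n)^{C_k}$ for all $0<\delta\le1$.*

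*Proof.* For $i=1,2,3$, let $\pi^i=\mathbf 1+e_i\in\mathbb Z^k$. In round $j=1,2,\dots$, add three levels, the $i$th consisting of all bets $g\perp\pi^i$ with $\|g\|_\infty\le R_j:=n^{2^j}$. A nonzero vector orthogonal to $\pi^i$ has a negative coordinate, so Lemma 3 applies. Each level of round $j$ divides the weight by $R_j^{O(k)}$. Since $R_1\cdots R_j\le R_j^2$, all weights in round $j$ are at least $R_j^{-O(k)}$.

Suppose that $|p_x-q_x|\ge\delta$. The vector
$$
g^0=\frac{2e_x-(p_x+q_x)\mathbf 1}{p_x-q_x}
$$
has $\langle g^0,p\rangle=1$, $\langle g^0,q\rangle=-1$, and $\|g^0\|_\infty\le2/\delta$. The three vectors $\pi^i$ are linearly independent. By compactness, there is $c_k>0$ such that every two-dimensional subspace is at distance at least $c_k$ from one of them. So there are an index $i$ and a unit vector $z$ orthogonal to $p$ and $q$ with $\langle z,\pi^i\rangle\ge c_k$. Put
$$
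g^1=(k+1)\Big(g^0-\frac{\langle g^0,\pi^i\rangle}{\langle z,\pi^i\rangle}\,z\Big),
$$
which is orthogonal to $\pi^i$.

Fix a coordinate $y\ne i$. Round the other coordinates of $g^1$ to the nearest integers, and adjust coordinate $y$ to restore orthogonality to $\pi^i$. Since $\pi^i_y=1$, the result $g$ is integral, and no coordinate has moved by more than $k/2$. Thus $\langle g,p\rangle\ge1$, $\langle g,q\rangle\le-1$, and $\|g\|_\infty=O_k(1/\delta)$.

The first round containing $g$ has $R_j\le\max\{n^2,O_k(\delta^{-2})\}$. The misreport costs at least the weight of $g$ in that round, which is $R_j^{-O(k)}$. $\square$

## 4 Limits on Incentives for Binary Events

We now show that the rules of Section 3.2 are optimal in the sense of Theorem 1.

**Theorem 8.** *There is an absolute constant $c>0$ such that, whenever $0<n\delta\le c$, every proper, $n$-arbitrage-free rule $s$ for a binary event that pays in $[0,1]$ satisfies*
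$$
\log\frac1{\operatorname{mar}_s(\delta)}\ge
\begin{cases}
c\log^2(1/\delta)&\text{if } n=2,\\
c\,n\log^3\big(1/(n\delta)\big)&\text{if } n\ge3.
\end{cases}
$$

If $\delta\le n^{-2}$, then $n\delta\le\sqrt\delta$ and $n/\delta\le\delta^{-3/2}$. Theorem 1 therefore follows from Theorems 6 and 8.

The three logarithmic factors have separate sources. The relevant log-odds fill an interval of logarithmic length. Each part of this interval must contain trades of logarithmically many different magnitudes. Finally, when $n\ge3$, a logarithmic number of consecutive magnitudes can serve a total length of only $O(1/n)$.

Fix a rule as in the theorem. We may assume that its margin is positive, and we write it as $2^{-T}$. Let $m=1$ if $n=2$, and $m=\lfloor(n+6)/9\rfloor\ge n/11$ otherwise. Put
$$
h=\Big\lfloor\tfrac13\log\tfrac1{n\delta}\Big\rfloor-1,\qquad \theta=\frac{2^{-h}}m .
$$
By taking $c$ small, we may assume that $h$ exceeds any given absolute constant. A number in $(2^{-j-1},2^{-j}]$ has *scale* $j$. The scale of a trade is that of its first entry.

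### 4.1 Coalitions of Two

**Lemma 9.** *There is a set $\Sigma$ of at least $h^2/(4\theta)$ trades, with entries in $[2^{-T},1]$, such that any two of them either have log-odds at least $\theta$ apart or have first entries that differ by a factor greater than 2.*

*Proof.* We first claim that a finite set of reals whose positive differences have at most $r$ scales contains at most $2^r$ elements. Indeed, cutting the set at its midpoint gives two sets in which the scale of the original diameter no longer occurs, and the claim follows by induction.

Consider the intervals $[2i\theta,(2i+1)\theta]$ for $0\le i<h/(2\theta)$. In each, choose $2^h$ reports whose log-odds $z=\log(p/(1-p))$ are spaced $\theta2^{-h}$ apart. For $z\in[0,h]$ we have $dp/dz\ge2^{-h-3}$, so these reports differ by at least $2^{-3h-3}/m\ge\delta$. The trades between them thus have entries in $[2^{-T},1]$ and log-odds in the interval.

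By the claim, applied to the $2^h$ distinct values $s(p,1)$, these trades have at least $h$ scales. At least $h/2$ of the scales have the same parity. Keep one trade at each of those scales, and take the union over all the intervals. $\square$

*Proof of Theorem 8 for $n=2$.* Differences of trades are aligned, so $\Sigma$ can be ordered with both entries strictly increasing. By Lemma 9, at each step either $\log a$ or $\log b$ rises by at least $\theta$. Each rises by at most $T$ in total. Hence $2T\ge(|\Sigma|-1)\theta\ge h^2/4-1$. $\square$

### 4.2 Coalitions of Three or More

Let $n\ge3$. For trades $v$ and $w$, the pair $v-2w$ is aligned, so $a(v)>2a(w)$ if and only if $b(v)>2b(w)$. The conclusion of Lemma 9 is therefore preserved if we exchange the two entries of every trade. Alignment is preserved too, and we will use no other property of the trades.

Order $\Sigma$ as above. After exchanging entries if necessary, $\log a$ rises by at least $\theta$ in at least half of the steps. Keep the first trade and the upper end of each such step. This gives a set $\Sigma'$ with $|\Sigma'|\ge h^2/(8\theta)$ such that
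$$
\text{two members of the same scale differ by at least }\theta\text{ in both }\log a\text{ and }\log o. \tag{1}
$$
Let $N_j$ be the number of members of $\Sigma'$ of scale $j$, and define
$$
\eta_j=m\theta N_j/27 .
$$
Then $\sum_j\eta_j\ge mh^2/216$. We will show that any $\lfloor h/2\rfloor$ consecutive scales contribute only $O(1)$ to this sum.

Let $E$ be the set of signed sums of at most $3m-2$ members of $\Sigma'$. Since $3(3m-2)\le n$,
$$
\text{every signed sum of at most three members of }E\text{ is aligned.} \tag{2}
$$
A *cell of depth* $d\in\mathbb Z$ is an interval $(t2^{-d},(t+1)2^{-d}]$, where $t$ is a nonnegative integer. It is *occupied* if it contains $a(e)$ for some $e\in E$. For $d\ge j$, let $\phi(j,d)$ be the fraction of the cells of depth $d$ in $(0,2^{-j}]$ that are occupied. This fraction is nonincreasing in $d$.

A scale with large $\eta_j$ produces two payoffs with noticeably different odds, and it forces many cells to be occupied. For the latter we use the sum theorem for the circle (Macbeath 1953): nonempty compact subsets $A,B$ of $\mathbb R/P\mathbb Z$ satisfy $|A+B|\ge\min\{P,|A|+|B|\}$, where $|\cdot|$ is Lebesgue measure.

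**Lemma 10.** *Suppose that $N_j\ge2$, and let $\lambda=2^{-j}$. Then $\eta_j<1$, and*

1. *there are $u,w\in E$ with first entries in $(\lambda/2,2\lambda]$ and $o(w)\ge(1+\eta_j)o(u)$;*
2. *$\phi(j,d)\ge\eta_j/4$ for $j\le d\le j+h$.*

*Proof.* Let $u$ and $v$ be the members of $\Sigma'$ of scale $j$ with the smallest and largest odds. By (1),
$$
o(v)/o(u)\ge2^{(N_j-1)\theta}\ge1+N_j\theta/3=1+9\eta_j/m .
$$
Let $w=mv-\nu u$, where $\nu$ is the largest integer for which $a(w)>\lambda/2$. Then $0\le\nu\le2m-2$, so $w\in E$. Also $a(w)\le\lambda/2+a(u)\le3\lambda/2$. It follows that
$$
b(w)\ge o(u)\big(a(w)+9\eta_j\,a(v)\big)\ge(1+3\eta_j)\,o(u)\,a(w),
$$
which proves part 1. Since $a(w)<2a(u)$, (2) gives $b(w)<2b(u)$, and so $o(w)<4o(u)$. Hence $\eta_j<1$.

For part 2, let $v^*$ be the member of scale $j$ with the largest first entry $P$, and put $\varepsilon=\lambda\theta/3$. By (1), the intervals $[a(v),a(v)+\varepsilon]$, over the members $v$ of scale $j$, are disjoint. They lie in an interval shorter than $P$, so their image $A$ in $\mathbb R/P\mathbb Z$ has measure $N_j\varepsilon$. The $m$-fold sumset of $A$ then has measure at least
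$$
\min\{P,mN_j\varepsilon\}=\min\{P,9\eta_j\lambda\}\ge\eta_j\lambda/2 .
$$
From any sum of $m$ members of scale $j$, we can subtract at most $m-1$ copies of $v^*$ to obtain a member of $E$ with first entry in $(0,P]$. So the intervals $[a(e),a(e)+m\varepsilon]$, over $e\in E$ with $a(e)\in(0,\lambda]$, cover measure at least $\eta_j\lambda/2$. Since $m\varepsilon\le2^{-d}$, each occupied cell of depth $d$ accounts for at most twice its own length. $\square$

The next lemma shows that two payoffs with different odds force many cells to be *unoccupied*, even far from the origin. Otherwise, (2) would make the second entry a nearly linear function of the first. The argument is in the spirit of the linearity test of Blum, Luby, and Rubinfeld (1993).

Fix an integer $i\ge1$, and let $d_i=2i+14$. A cell of depth $j-5$ is *full for scale $j$* if fewer than $1/32$ of its subcells of depth $j+d_i$ are unoccupied.

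**Lemma 11.** *Suppose that $N_j\ge2$ and $\eta_j\ge2^{-i}$. Then no three cells that are full for scale $j$, distinct or not, have left endpoints $P_1$, $P_2$, and $P_1+P_2$.*

*Proof.* Suppose that three such cells exist. Rescale first entries so that cells of depth $j+d_i$ have length 1. This does not affect alignment or ratios of odds. The length $2^{-j}$ becomes $\lambda=\kappa^2$, where $\kappa=2^{i+7}\ge256$.

For $r=1,2,3$, number the unit subcells of the $r$th cell $0,\dots,32\lambda-1$, and let $A_r$ be the set of occupied ones. Each $A_r$ omits fewer than $\lambda$ indices. For $x\in A_r$, fix a member of $E$ that occupies subcell $x$, and call its second entry $b_r(x)$. By (2), for $x\in A_1$, $y\in A_2$, and $z\in A_3$,
$$
\begin{aligned}
z\ge x+y+2&\implies b_3(z)>b_1(x)+b_2(y),\\
z\le x+y-1&\implies b_3(z)<b_1(x)+b_2(y).
\end{aligned}\tag{3}
$$
An *increment of length $t$* is a number $b_1(x+t)-b_1(x)$ with $t\ge0$ and $x,x+t\in A_1\cap[0,8\lambda)$.

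*Step 1: an increment of length $t$ exceeds every increment of length $t'\le t-6$.* Let the two increments start at $x$ and $x'$, and put $\tau=t'+3$. Choose an integer $y\in[0,4\lambda)$ with
$$
y,\ y+\tau\in A_2,\qquad x+y+\tau+2,\ \ x'+t'+y+2\in A_3 .
$$
This is possible because all these indices are below $32\lambda$ and each of the four conditions excludes fewer than $\lambda$ values. By (3),
$$
\begin{aligned}
b_1(x)+b_2(y+\tau)&<b_3(x+y+\tau+2)<b_1(x+t)+b_2(y),\\
b_1(x'+t')+b_2(y)&<b_3(x'+t'+y+2)<b_1(x')+b_2(y+\tau).
\end{aligned}
$$
Hence $b_1(x'+t')-b_1(x')<b_2(y+\tau)-b_2(y)<b_1(x+t)-b_1(x)$.

*Step 2: increments are nearly additive.* For integers $t,t'\ge0$ with $t+t'\le4\lambda$, the same counting gives $x\in[0,4\lambda)$ with $x,\ x+t,\ x+t+t'\in A_1$. In particular, we can fix an increment $\Delta(t)$ of each length $t\le4\lambda$.

Let $t,t'\ge18$ and $t+t'\le3\lambda$. Take two consecutive increments of lengths $t-6$ and $t'-6$, and two of lengths $t+6$ and $t'+6$. Applying Step 1 to these increments and to their sums gives
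$$
\Delta(t+t'-18)<\Delta(t)+\Delta(t')<\Delta(t+t'+18).
$$
By induction, for every integer $\nu\ge1$ with $\nu(\kappa+18)\le3\lambda$,
$$
\Delta\big(\nu(\kappa-18)+18\big)\le\nu\Delta(\kappa)\le\Delta\big(\nu(\kappa+18)-18\big). \tag{4}
$$

*Step 3: comparing odds.* The number $\Delta(t)$ is the second entry of a difference of two members of $E$ whose first entry lies in $(t-1,t+1)$. So (2) shows that $\Delta(\kappa)>0$, and it lets us compare $\Delta(t)$ with the payoffs $u,w$ of Lemma 10. Together with (4), this gives
$$
b(u)>\Big\lfloor\frac{a(u)}{\kappa+18}\Big\rfloor\Delta(\kappa),
\qquad
b(w)<\Big\lceil\frac{a(w)}{\kappa-18}\Big\rceil\Delta(\kappa).
$$
Both multipliers are in the range of (4), since $a(u),a(w)\in(\kappa^2/2,2\kappa^2]$ and $\kappa\ge256$. Therefore
$$
\frac{o(w)}{o(u)}<\frac{1/(\kappa-18)+2/\kappa^2}{1/(\kappa+18)-2/\kappa^2}\le\frac{\kappa+22}{\kappa-20}<1+\frac{128}\kappa=1+2^{-i},
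$$
contradicting Lemma 10. $\square$

If many nearby scales had large $\eta_j$, the unoccupied cells from Lemma 11 would leave too little room for the occupied cells from Lemma 10.

**Lemma 12.** *Over any $\lfloor h/2\rfloor$ consecutive scales, $\sum_j\eta_j$ is at most an absolute constant.*

*Proof.* Fix $1\le i\le\lceil\log h\rceil$ and write $d=d_i$. Since $h$ is large, $d\le h/2$, and $\eta_j\ge2^{-i}$ implies $N_j\ge2$. We show that only $O(i^3)$ of the given scales have $\eta_j\ge2^{-i}$.

From these scales, greedily select $j_0<\dots<j_{r-1}$ at least $d+5$ apart, retaining at least a $1/(d+5)$ fraction. It suffices to show that $r=O(i^2)$. By Lemma 10,
$$
\phi(j_x,j_y+d)\ge2^{-i-2}\qquad\text{for }0\le x\le y<r. \tag{5}
$$

Let $R=32(i+2)$. *We claim that if $x+R<r$, then in every cell of depth $j_x-1$, at least $1/128$ of the subcells of depth $j_{x+R}+d$ are unoccupied.*

First, for some $y\in\{x+1,\dots,x+R\}$, the interval $(0,2^{-j_x}]$ contains a cell that is full for scale $j_y$. Otherwise, each such $y$ would satisfy
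$$
\phi(j_x,j_y+d)\le\tfrac{31}{32}\,\phi(j_x,j_y-5)\le\tfrac{31}{32}\,\phi(j_x,j_{y-1}+d).
$$
Then $\phi(j_x,j_{x+R}+d)\le(31/32)^R<2^{-i-2}$, contradicting (5).

Let $P<2^{-j_x}$ be the left endpoint of this full cell. Given any cell of depth $j_x-1$, pair each subcell of depth $j_y-5$ in its left half with the translate of that subcell by $P$. By Lemma 11, each pair includes a subcell that is not full. Each subcell belongs to at most two pairs, so at least a quarter of all the subcells are not full. Hence at least $1/128$ of the subcells of depth $j_y+d$ are unoccupied, and the same holds at every greater depth. This proves the claim.

Now let $Q=128(i+2)$, and suppose that $r>Q(R+1)$. Apply the claim with $x=1+t(R+1)$ for $t=0,\dots,Q-1$. The depth ranges $[j_x-1,\,j_{x+R}+d]$ are disjoint and lie beyond $j_0$, so
$$
\phi(j_0,j_{Q(R+1)}+d)\le(127/128)^Q<2^{-i-2}.
$$
This contradicts (5). Hence $r\le Q(R+1)=O(i^2)$.

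Finally, the scales with $\eta_j<1/h$ contribute at most $1/2$ to the sum. Every other scale has $N_j\ge2$, and so by Lemma 10 it satisfies $2^{-i}\le\eta_j<2^{1-i}$ for some $1\le i\le\lceil\log h\rceil$. These scales contribute at most $\sum_i2^{1-i}O(i^3)=O(1)$. $\square$

*Proof of Theorem 8 for $n\ge3$.* All members of $\Sigma'$ have scales in $[0,T]$. By Lemma 12,
$$
\frac{mh^2}{216}\le\sum_j\eta_j=O\Big(\frac Th+1\Big).
$$
Since $h$ is large and $m\ge n/11$, we obtain $T=\Omega(nh^3)$. $\square$

## 5 Conclusion

A principal who knows a bound on coalition size can prevent arbitrage while paying every agent by the same strictly proper scoring rule. For binary events, we have determined the best margin of such a rule up to a constant factor in the exponent, for sufficiently small $\delta\le n^{-2}$. It decays faster than any power of $\delta$ even against pairs, so a principal who needs fine resolution has good reason to let payments depend on the other reports.

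Several questions remain. We have not determined the margin when $n$ is comparable to or larger than $1/\delta$, and we have not optimized the exponent $C_k$ for three or more outcomes. Our rules also exclude only riskless gains. We make no claim about the stronger notion of expected arbitrage introduced by Neyman and Roughgarden.

## References

- Blum, M.; Luby, M.; and Rubinfeld, R. 1993. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences* 47(3):549–595.
- Chun, S., and Shachter, R. D. 2011. Strictly proper mechanisms with cooperating players. In *Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence (UAI)*, 125–134.
- Freeman, R.; Pennock, D. M.; Peters, D.; and Waggoner, B. 2020. Preventing arbitrage from collusion when eliciting probabilities. In *Proceedings of the 34th AAAI Conference on Artificial Intelligence*, 1958–1965.
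- French, S. 1985. Group consensus probability distributions: A critical survey. *Bayesian Statistics 2*, 183–202.
- Macbeath, A. M. 1953. On measure of sum sets. II. The sum-theorem for the torus. *Proceedings of the Cambridge Philosophical Society* 49(1):40–43.
- Neyman, E., and Roughgarden, T. 2022. Strictly proper contract functions can be arbitrage-free. In *Proceedings of the 36th AAAI Conference on Artificial Intelligence*, 5150–5155.
- Schervish, M. J. 1989. A general method for comparing probability assessors. *The Annals of Statistics* 17(4):1856–1879.
- Schervish, M. J.; Seidenfeld, T.; and Kadane, J. B. 2009. Proper scoring rules, dominated forecasts, and coherence. *Decision Analysis* 6(4):202–221.
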